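# Robust Cyclic Scheduling with Deadlines under Interval Uncertainty: One Trigger per Task Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Basic Cyclic Scheduling Problem with arbitrary minimal and maximal time lags. The processing time of each occurrence of a task varies independently in a positive interval and is observed only at completion. A cycle time $\alpha$ is feasible if some non-anticipative policy meets all constraints forever while staying within a bounded distance of a timetable of period $\alpha$. We prove that the feasible cycle times form an interval that can be computed in strongly polynomial time. Each of them is achieved by a policy in which every task either starts periodically or waits, with a timeout, for the completion of a single other task. The same policy minimizes the variability of all starting times at once, apart from finitely many initial occurrences. In contrast, if at most one task may deviate in each iteration, computing the optimal cycle time is EXPSPACE-hard for heights given in binary, even without maximal time lags.

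**Keywords** Robust optimization · Cyclic scheduling · Time windows · Dynamic controllability

## 1 Introduction

A cyclic production system repeats the same tasks indefinitely, but their durations do not repeat. A task may be fast in one cycle and slow in the next, and the controller learns this only as the task runs. If the tasks are linked by precedence constraints alone, reserving the longest duration for each task gives a safe timetable. This fails in the presence of deadlines, such as a limit on the time a wafer may stay in a chamber. An early completion can then be as harmful as a late one, and the starting times have to react to what is observed.

Hamaz, Houssin and Cafieri [1] introduce a robust version of the Basic Cyclic Scheduling Problem (BCSP), based on the budgeted uncertainty set of Bertsimas and Sim [2]. They characterize the optimal cycle time by a circuit ratio. Their model has two stages. The cycle time is fixed first. Then one vector of processing times, common to all iterations, is revealed, and the starting times are chosen. They propose deadlines and disjunctive constraints as the next steps. In this paper, we keep the cycle time as the first decision and add deadlines. We also let the processing times change at every occurrence and reveal them only over time.

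The deterministic problem with deadlines is well understood. After early work by Chrétienne [3], Lee and Park [4] characterize feasibility and the possible cycle times for strongly connected instances. Munier Kordon [5] treats arbitrary instances. Zorzenon and Raisch [6] give strongly polynomial feasibility tests for P-time event graphs with markings given in unary. Under uncertainty, the results we know concern particular systems or particular classes of schedules. Kim and Lee [7] and Wu and Zhou [8] study cluster tools with bounded time variation, and Che et al. [9] study robust cyclic hoist schedules.

For a finite set of tasks, the existence of a safe non-anticipative policy is known as *dynamic controllability* of a simple temporal network with uncertainty [10]. Morris, Muscettola and Vidal [11] analyze it by means of conditional wait constraints. Morris [12] decides it in cubic time, and Hunsberger [13] executes such networks by updating time windows online. These algorithms can test any finite number of iterations. They do not decide whether a system can run forever, or at which rate.

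We solve the cyclic problem for interval uncertainty. We assume positive processing times, immediate observation of completions, and no resource conflicts left to arbitrate. Lags and heights may have any sign and are given in binary. A cycle time is feasible if some policy keeps to it with bounded deviation. Our main result, Theorem 3, states the following.

- The feasible cycle times are those of a deterministic problem on a contracted graph with at most one node per task. They can be computed in strongly polynomial time.
- Although a policy may use the whole history, it is enough to give each task either a periodic starting time or one trigger with a timeout.
- One choice of triggers serves all feasible cycle times. It also minimizes the variability of every starting time, apart from finitely many initial occurrences.

If no circuit has negative height, the bounded deviation requirement costs nothing (Corollary 1). Otherwise, some instances can be run only at a rate that depends on the scenario, and we do not characterize those. To our knowledge, Theorem 3 is the first decision procedure for this general problem, and the sufficiency of one trigger per task is new even for finite networks.

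Section 2 recalls the deterministic problem. Section 3 defines the robust problem and introduces blocks, our main tool. Section 4 gives the algorithms and the main theorem. Section 5 shows that a budget renewed at each iteration makes the problem intractable. Section 6 concludes.

## 2 Basic Cyclic Scheduling Problem with deadlines

Let $\mathcal T=\{1,\dots,n\}$ be a set of generic tasks. The occurrence of task $i$ in iteration $k\ge 0$ is written $\langle i,k\rangle$. A task or occurrence $v$ has two *events*, its start $s_v$ and its finish $f_v$.

There are $m$ *uniform constraints* $(x,y,L,H)$. Here $x$ and $y$ are events of generic tasks, $L\in\mathbb Q$ is the length and $H\in\mathbb Z$ is the height. Such a constraint requires

$$t(y,k+H)\ \ge\ t(x,k)+L\qquad\text{whenever } k\ge 0 \text{ and } k+H\ge 0. \tag{1}$$

The precedence constraints of the BCSP have the form $(f_i,s_j,0,H)$. The constraint $(s_j,f_i,-\Delta,-H)$ limits the corresponding waiting time to $\Delta$. The non-reentrance constraints $(f_i,s_i,0,1)$ are always included, so $m\ge n$.

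The *uniform graph* has one node per task and one arc per constraint. When the processing times are fixed, they can be absorbed into the arc lengths. A periodic schedule $t(s_i,k)=\pi_i+\alpha k$ then satisfies (1) exactly when

$$\pi_j-\pi_i+\alpha H_e\ \ge\ L_e\qquad\text{for every arc } e=(i,j). \tag{2}$$

We call $\alpha$ *admissible* for a graph if (2) has a solution. Equivalently, $L(c)\le\alpha H(c)$ for every elementary circuit $c$, where $L(c)$ and $H(c)$ are its total length and height. The admissible values therefore form a closed interval. We use the following standard consequence of Megiddo's parametric search [14].

**Theorem 1** *Consider a graph with at most $n$ nodes and $m$ arcs. In $O(n^2m^2)$ arithmetic operations, one can find one of the following:*

- *(a) the interval of admissible values, which is nonempty;*
- *(b) an elementary circuit $c$ with $H(c)=0$ and $L(c)>0$;*
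- *(c) elementary circuits $c^+,c^-$ with $H(c^+)>0>H(c^-)$ and $L(c^+)/H(c^+)>L(c^-)/H(c^-)$.*

*Proof* For fixed $\alpha$, the Bellman–Ford algorithm solves (2) or returns a violated elementary circuit. Such a circuit gives (b) or excludes a half-line containing $\alpha$. Following [14], run the algorithm with symbolic $\alpha$, and resolve each comparison by testing its breakpoint.

Unless a test finds an admissible value or (b), we obtain an open interval on which the run is constant. Its left end, if finite, violates a circuit of positive height. Its right end, if finite, violates a circuit of negative height. The run either solves (2) or returns a circuit violated on the whole interval. This circuit gives (b), or gives (c) together with the circuit of one end. Once an admissible value is known, two further searches find the ends of the admissible interval. □

## 3 Robust Cyclic Scheduling Problem with deadlines

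We first formulate the problem. We then define trigger policies and blocks, and give a procedure that builds larger blocks from smaller ones.

### 3.1 Problem formulation

Each task $i$ has a rational nominal processing time $\bar p_i>0$ and a rational deviation $\hat p_i\ge0$, which its occurrences inherit. A *scenario* $p$ assigns to every occurrence $v$ a value $p_v\in[\bar p_v,\bar p_v+\hat p_v]$. The nominal scenario is denoted by $\bar p$.

A *policy* $\sigma$ gives a real starting time $\sigma_p(s_v)$ for every scenario $p$ and occurrence $v$. We set $\sigma_p(f_v)=\sigma_p(s_v)+p_v$. When scenario $p$ is running, the first time at which it can be distinguished from scenario $q$ is

$$\theta(p,q)=\inf\{\sigma_p(s_w)+\min(p_w,q_w)\ :\ p_w\ne q_w\}.$$

The policy is *causal* if, for all $p$, $q$ and $v$,

$$\sigma_p(s_v)<\theta(p,q)\quad\Longrightarrow\quad\sigma_q(s_v)=\sigma_p(s_v). \tag{3}$$

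This is the usual non-anticipativity condition with instantaneous reaction. A policy is *valid* if it is causal and satisfies (1) in every scenario.

A cycle time $\alpha$ is *feasible* if there are a valid policy $\sigma$ and a constant $K$ such that

$$|\sigma_p(s_{\langle i,k\rangle})-\alpha k|\le K\qquad\text{for all } p,\ i,\ k. \tag{4}$$

Thus, as in [1], one production rate is announced in advance and kept in all scenarios.

*Example 1* Three tasks have processing times in $[2,5]$, $[4,4]$ and $[1,2]$. They run in this order in each iteration, and $\langle 1,k+2\rangle$ must follow $\langle 3,k\rangle$. Task 2 must start at most one time unit after task 1 finishes.

No fixed timetable is safe, since the finish of task 1 varies by three units. If the processing times were constant and known before the starting times are chosen, the cycle time $11/2$ would always be achievable. We shall see that the smallest feasible cycle time is $6$.

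For a finite set $U$ of occurrences, a *valid policy for $U$* is defined in the same way, keeping only the constraints between events of $U$. We use the next two facts throughout. Both follow directly from (3), the second because processing times are positive.

**Observation 1**

1. *If the processing times outside $U$ are frozen at arbitrary values, a valid policy for a larger set restricts to a valid policy for $U$.*
2. *Changing $p_v$ alone does not change the start of $v$. If $v$ starts no later than any other occurrence of $U$ in the nominal scenario, its start does not depend on the processing times in $U$, the others being nominal.*

### 3.2 Trigger policies and blocks

A *trigger policy* is given by a forest of finite rooted trees on the occurrences. Each root starts at a fixed date. An occurrence $j$ with parent $i$ starts at

$$t(s_j)=t(s_i)+d_j+\min\{p_i-\bar p_i,\ w_j\}, \tag{5}$$

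where $d_j\ge\bar p_i$ and $0<w_j\le\hat p_i$ are constants. Equivalently,

$$t(s_j)=\min\{\,t(f_i)+(d_j-\bar p_i),\ \ t(s_i)+d_j+w_j\,\}. \tag{6}$$

So $j$ starts a fixed time after its parent finishes, unless a timeout expires first. This resembles a wait constraint of [11]. There, a start may be subject to many waits. Here, a single rule determines it.

**Observation 2** *Every trigger policy is causal.*

*Proof* We use induction on the depth of $j$, the claim being trivial for roots. Suppose that $j$ starts before $\theta(p,q)$ in scenario $p$. Its parent $i$ starts earlier, and hence at the same time in $p$ and $q$. If $p_i=q_i$, then (5) gives the same result in both scenarios. Otherwise, the first term of (6) is at least $\theta(p,q)$ in both scenarios, so the second term determines the start in both. □

Consider one tree $B$, and let $r_B$ be the start event of its root. Put $r_B$ at time $0$. For an event $x$ of $B$, let $\mathrm{lo}(x)$ be its time in the nominal scenario, and let $\mathrm{hi}(x)$ be its time when all processing times are maximal. By monotonicity, $x$ always occurs in $[\mathrm{lo}(x),\mathrm{hi}(x)]$. Moreover, $\mathrm{lo}(s_v)<\mathrm{hi}(s_v)$ for every $v$ other than the root.

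We are interested in trees whose windows cannot be improved by any policy.

**Definition 1** A *block* is a finite set $B$ of occurrences with a trigger tree that is valid for $B$, such that every valid policy $\sigma$ for $B$ satisfies the following.

- **(B1)** $\sigma_{\bar p}(s_v)\ge\sigma_{\bar p}(r_B)$ for every $v\in B$.
- **(B2)** $\sigma_{\bar p}(x)\le\sigma_{\bar p}(r_B)+\mathrm{lo}(x)$ for every event $x$ of $B$.
- **(B3)** For every event $x$ of $B$, some scenario $q$ satisfies $\sigma_q(x)\ge\sigma_{\bar p}(r_B)+\mathrm{hi}(x)$.

The *contracted graph* of a family of disjoint blocks has one node per block. A constraint $t(y)\ge t(x)+L$, with $x$ in $B$ and $y$ in $B'\neq B$, gives an arc from $B$ to $B'$ of length

$$\mathrm{hi}(x)+L-\mathrm{lo}(y). \tag{7}$$

If the root of $B'$ starts at least this long after the root of $B$, the two trees satisfy the constraint in every scenario. The next lemma is a converse. It shows that an adversary can force these lengths against any policy, as long as no block is used twice.

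**Lemma 1** *Let $P$ be a path of the contracted graph through distinct blocks $B_1,\dots,B_h$. Let $\sigma$ be valid for a set containing these blocks, and let $p$ be nominal on them. Then some scenario $q$, equal to $p$ outside $B_1\cup\dots\cup B_{h-1}$, satisfies*

$$\sigma_q(r_{B_h})\ \ge\ \sigma_p(r_{B_1})+L(P).$$

*Proof* Let the first arc come from the constraint $t(y)\ge t(x)+L$. Freeze $p$ outside $B_1$ and apply (B3). This gives a scenario $p'$, equal to $p$ outside $B_1$, with $\sigma_{p'}(x)\ge\sigma_p(r_{B_1})+\mathrm{hi}(x)$.

The scenario $p'$ is nominal on $B_2$. Freeze it outside $B_2$ and apply (B2):

$$\sigma_{p'}(r_{B_2})\ \ge\ \sigma_{p'}(y)-\mathrm{lo}(y)\ \ge\ \sigma_p(r_{B_1})+\mathrm{hi}(x)+L-\mathrm{lo}(y).$$

Since $p'$ is nominal on $B_2,\dots,B_h$, we conclude by induction. □

We also allow an end of $P$ to be a single event $x$ outside the blocks. It is treated as a node with no processing time, with $r=x$ and $\mathrm{lo}(x)=\mathrm{hi}(x)=0$. Properties (B2) and (B3) are trivial for such a node. The lemma therefore still holds, even if both ends are the same event.

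### 3.3 Insertion procedure

A *decomposition* of a finite set $S$ of occurrences is a partition of $S$ into blocks whose contracted graph has no circuit of positive length. The roots can then be given dates that respect all the lengths (7). Hence a decomposition yields a valid trigger policy for $S$.

Given a decomposition of $S$, we try to insert an occurrence $i\notin S$ as a new root. Write $s=s_i$, $f=f_i$, $l=\bar p_i$ and $u=\bar p_i+\hat p_i$. Add $s$ and $f$ as single-event nodes to the contracted graph. Add an arc of length (7) for every constraint of $S\cup\{i\}$ that involves them, including loops. No arc is added for the processing time of $i$.

Call a walk *inner* if all its intermediate nodes are blocks. Let $D(X,Y)$ be the greatest length of a nonempty inner walk from $X$ to $Y$, or $-\infty$ if there is none. We use this only when $X$ or $Y$ belongs to $\{s,f\}$. A finite maximum is then attained without repeating a block. Define

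$$a_B=D(f,B),\qquad b_B=D(B,f),\qquad T=\{B\ :\ a_B+b_B+\hat p_i>0\}.$$

Informally, the blocks in $T$ are tied to $f$ too tightly to ignore its variation. Let $N$ consist of $i$ and the occurrences in these blocks.

> **Algorithm 1** Insertion of $i$
>
> **Step 1.** Report failure unless
> $$D(s,s)\le0,\qquad D(s,f)\le l,\qquad D(f,s)\le-u,\qquad D(f,f)\le 0. \tag{8}$$
> **Step 2.** Report failure unless $b_B\le0$ for every $B\in T$.
>
> **Step 3.** For each $B\in T$, make the root of $B$ a child of $i$, with $d=l-b_B$ and $w=a_B+b_B+\hat p_i$. Return the resulting tree on $N$, together with the blocks outside $T$.

Suppose that $B'$ lies on a longest inner path from $f$ to $B$, or from $B$ to $f$. Then $a_{B'}+b_{B'}\ge a_B+b_B$. For $B\in T$, these longest paths therefore stay inside $N$.

Below, $p^+$ denotes the nominal scenario with $p_i$ raised to $u$.

**Lemma 2** *Let $\sigma$ be a valid policy for $N$, normalized by $\sigma_{\bar p}(s)=0$. Either $\sigma_{\bar p}(r_B)\ge l$ for every $B\in T$, or some $B\in T$ satisfies*

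$$u+a_B\ \le\ \sigma_{\bar p}(r_B)\ <\ l. \tag{9}$$

*Proof* Suppose the first alternative fails, and choose $B\in T$ minimizing $\sigma_{\bar p}(r_B)$. By (B1) and this choice, every occurrence of $N$ finishes strictly after $r_B$ in the nominal scenario. By (3), the time of $r_B$ is thus the same in all scenarios.

By Observation 1, $\sigma_{p^+}(f)=u$. Apply Lemma 1 to a longest inner path from $f$ to $B$, starting from $p^+$. It shows that the time of $r_B$ is at least $u+a_B$. □

**Proposition 1** *If $S\cup\{i\}$ has a valid policy in which $i$ starts at the same time in all scenarios, then Algorithm 1 does not fail.*

*Proof* Let $\sigma$ be such a policy, with $s$ at time $0$. Then $\sigma_q(f)=q_i$ for every $q$. Lemma 1 does not alter the processing time of $i$. Applied from $\bar p$ to longest inner paths, it gives

$$0\ge D(s,s),\qquad l\ge D(s,f),\qquad l\ge l+D(f,f).$$

Applied from $p^+$, it gives $0\ge u+D(f,s)$. This proves (8).

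For $B\in T$, Lemma 1 also gives $l\ge\sigma_{\bar p}(r_B)+b_B$. Combined with (9), this would imply $u+a_B+b_B\le l$, contrary to $B\in T$. By Lemma 2, we therefore have $\sigma_{\bar p}(r_B)\ge l$ for all $B\in T$. It follows that $b_B\le0$. □

**Proposition 2** *If Algorithm 1 does not fail, it returns a decomposition of $S\cup\{i\}$.*

*Proof* Let $B\in T$. We have $b_B\le0$ and $a_B+b_B\le D(f,f)\le0$. So the constants of Step 3 satisfy $d\ge l$ and $0<w\le\hat p_i$. With $s$ at time $0$, the root of $B$ starts at

$$g_B(p_i)=\min\{p_i-b_B,\ u+a_B\}.$$

This function is nondecreasing, with $g_B(l)=l-b_B$ and $g_B(u)=u+a_B$.

*The tree is valid for $N$.* The constraints inside each old block still hold. For the others, consider an arc of length $e$ between nodes of $T\cup\{s,f\}$.

- From $B$ to $B'$: we have $a_{B'}\ge a_B+e$ and $b_B\ge e+b_{B'}$, so $g_{B'}\ge g_B+e$.
- From $f$ to $B$: we have $e\le a_B\le-b_B$, so $g_B\ge p_i+e$.
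- From $B$ to $f$: we have $e\le b_B$, so $g_B+e\le p_i$.
- From $s$ to $B$: we have $e+b_B\le D(s,f)\le l$, so $g_B\ge l-b_B\ge e$.
- From $B$ to $s$: we have $a_B+e\le D(f,s)\le-u$, so $g_B+e\le0$.
- Within $\{s,f\}$: the constraint follows directly from (8).

*The set $N$ is a block.* Let $\sigma$ be any valid policy for $N$, with $\sigma_{\bar p}(s)=0$. Alternative (9) is impossible, because $u+a_B>l-b_B\ge l$. Lemma 2 and (B1) for the old blocks then give (B1) for $N$. By Observation 1, $s$ is at time $0$ in all scenarios. This proves (B2) and (B3) for the events $s$ and $f$.

Now let $x$ be an event of some $B\in T$. Its old values $\mathrm{lo}(x)$ and $\mathrm{hi}(x)$ increase in $N$ by $l-b_B$ and $u+a_B$, respectively.

Lemma 1, applied from $\bar p$ to a longest inner path from $B$ to $f$, gives $\sigma_{\bar p}(r_B)\le l-b_B$. Together with (B2) for $B$, this proves (B2) for $x$ in $N$.

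Lemma 1, applied from $p^+$ to a longest inner path from $f$ to $B$, gives a scenario $q$ that is nominal on $B$ and has $\sigma_q(r_B)\ge u+a_B$. Freeze $q$ outside $B$ and apply (B3) for $B$. This proves (B3) for $x$ in $N$.

*There is no positive circuit.* Circuits that avoid $N$ are unchanged. Consider an elementary circuit through $N$. If it leaves $N$ from a block $B\in T$, prepend a longest inner path from $f$ to $B$. If it returns to a block $B'\in T$, append a longest inner path from $B'$ to $f$.

We obtain an inner walk $W$ with both ends in $\{s,f\}$, which visits some block $B''\notin T$. The length of the circuit equals $L(W)$, plus $u$ if $W$ starts at $f$, minus $l$ if $W$ ends at $f$. If $s$ is an end of $W$, this is nonpositive by (8). Otherwise, it is at most $a_{B''}+b_{B''}+\hat p_i$, which is nonpositive because $B''\notin T$. □

## 4 Resolution approaches

We first decompose finite sets of occurrences. The algorithm for the cyclic problem then calls this subroutine on sets of at most $n$ occurrences, however large the heights are.

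### 4.1 Decomposition algorithm

The only remaining difficulty for a finite set $U$ is to find a good insertion order.

> **Algorithm 2** Decomposition of $U$
>
> **Step 1.** Give every $v\in U$ the label $\lambda(v)=0$.
>
> **Step 2.** Start from the empty decomposition. Insert the occurrences by Algorithm 1, in nonincreasing order of label. If all insertions succeed, return the decomposition.
>
> **Step 3.** Otherwise, let $v$ be the first occurrence whose insertion fails, and increase $\lambda(v)$ by one. If $\lambda(v)=|U|$, report that $U$ has no valid policy. If not, go to Step 2.

**Theorem 2** *A finite set $U$ has a valid policy if and only if it has a decomposition. In that case, it has a valid trigger policy. Algorithm 2 returns a decomposition whenever one exists. If $U$ has at most $n$ occurrences and at most $m\ge n$ constraints, it uses $O(n^4m)$ arithmetic operations.*

*Proof* A decomposition yields a valid trigger policy. Conversely, let $\sigma$ be valid for $U$, and let $i$ start first in the nominal scenario. By Observation 1, its start is the same in all scenarios, and $U\setminus\{i\}$ has a valid policy. By induction on $|U|$, the set $U\setminus\{i\}$ has a decomposition. Propositions 1 and 2 extend it to $U$.

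Any family returned by Algorithm 2 is a decomposition, by Proposition 2. Suppose that $U$ has a valid policy, and fix a valid trigger policy $\varphi$. We claim that $\lambda(v)$ never exceeds the depth of $v$ in the forest of $\varphi$.

Suppose the insertion of $v$ fails after a set $S$ has been inserted. By Proposition 1, the start of $v$ is not constant in the restriction of $\varphi$ to $S\cup\{v\}$. So $v$ has a proper ancestor $v'\in S$, and

$$\mathrm{depth}(v)>\mathrm{depth}(v')\ge\lambda(v')\ge\lambda(v).$$

The increase of $\lambda(v)$ therefore preserves the claim, and no label reaches $|U|$.

There are at most $n^2$ passes, each with at most $n$ insertions. An insertion needs a constant number of Bellman–Ford computations. □

As recalled in the introduction, faster algorithms decide whether a finite set has a valid policy [12]. What we need from Theorem 2 is the decomposition. The next proposition shows that a positive circuit forces its blocks to merge completely.

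**Proposition 3** *Let disjoint blocks $B_1,\dots,B_h$ form an elementary circuit of positive length in their contracted graph. Then every decomposition of their union consists of a single block.*

*Proof* Let $\varphi$ be a valid trigger policy obtained from such a decomposition. In this proof, $\mathrm{lo}$ and $\mathrm{hi}$ refer to the old blocks $B_j$.

We first show that each $B_j$ lies in one tree of $\varphi$. Let $v\in B_j$ be different from the root of $B_j$, so that $\mathrm{lo}(s_v)<\mathrm{hi}(s_v)$. By (B2) and (B3), the start of $v$ under $\varphi$ can be changed by altering only processing times in $B_j$. Thus $v$ has a proper $\varphi$-ancestor in $B_j$. Repeating this argument leads from $v$ to the root of $B_j$ within one tree of $\varphi$.

Now suppose that $\varphi$ has several trees. Then some arc of the circuit joins two different trees. Number the blocks so that this arc goes from $B_h$ to $B_1$, and let $t(y)\ge t(x)+L$ be its constraint. Let $P$ be the rest of the circuit. Lemma 1, followed by (B3) for $B_h$, gives a scenario $q$ with

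$$\varphi_q(x)\ \ge\ \varphi_{\bar p}(r_{B_1})+L(P)+\mathrm{hi}(x).$$

Reset all processing times in the tree of $y$ to their nominal values. This does not move $x$, which lies in another tree. It puts $y$ at $\varphi_{\bar p}(y)$, which is at most $\varphi_{\bar p}(r_{B_1})+\mathrm{lo}(y)$ by (B2). The constraint holds in this scenario, so

$$L(P)+\mathrm{hi}(x)+L-\mathrm{lo}(y)\le0.$$

The left side is the length of the circuit, a contradiction. □

### 4.2 Circuit contraction algorithm

A *pattern* $\mathcal P$ is a family of disjoint blocks that contains exactly one occurrence $\langle i,k_i\rangle$ of each generic task. Let $B+k$ be the translate of $B$ by $k\in\mathbb Z$ iterations. The translates partition $\mathcal T\times\mathbb Z$. A translate is *complete* if all its iteration indices are nonnegative. A complete translate is again a block, with the same values of $\mathrm{lo}$ and $\mathrm{hi}$.

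The graph $G(\mathcal P)$ has one node per block of $\mathcal P$. Consider a uniform constraint $(x,y,L,H)$ from task $i$, represented in $B$, to task $j$, represented in $B'$. It gives an arc from $B$ to $B'$ with

$$\text{length } \mathrm{hi}(x)+L-\mathrm{lo}(y)\qquad\text{and}\qquad\text{height } H+k_i-k_j.$$

Loops of height zero are omitted, since they are constraints inside a block. An arc of height $H'$ represents the arcs from $B+k$ to $B'+k+H'$ in the contracted graph of the translates.

**Lemma 3** *Let $c$ be an elementary circuit of $G(\mathcal P)$ with $H(c)\ne0$. Every feasible cycle time $\alpha$ satisfies $L(c)\le\alpha H(c)$.*

*Proof* Let $B$ be a block on $c$. Follow $c$ for $R$ rounds, starting from $B+k$. Since $c$ is elementary and $H(c)\ne0$, the visited translates are distinct. For large $k$ they are all complete. For any valid policy $\sigma$, Lemma 1 then gives a scenario $q$ with

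$$\sigma_q(r_{B+k+RH(c)})\ \ge\ \sigma_{\bar p}(r_{B+k})+R\,L(c). \tag{10}$$

If $\sigma$ satisfies (4), it follows that $R\,L(c)\le\alpha R\,H(c)+2K$. Let $R$ tend to infinity. □

A circuit of nonzero height is thus a true restriction on the cycle time. A positive circuit of height zero only shows that its blocks cannot run independently. The algorithm contracts circuits of the second kind until none is left.

> **Algorithm 3** Circuit contraction
>
> **Step 1.** Apply Algorithm 2 to each singleton $\{\langle i,0\rangle\}$. If a call fails, report that no valid policy exists. Otherwise, these blocks form the pattern $\mathcal P$.
>
> **Step 2.** Apply Theorem 1 to $G(\mathcal P)$. In case (a), return $\mathcal P$ and the admissible interval. In case (c), report that no cycle time is feasible.
>
> **Step 3.** In case (b), lift the circuit of height zero to a circuit of complete translates. Apply Algorithm 2 to their union. If it fails, report that no valid policy exists. Otherwise, replace the blocks of the circuit by the block returned, and go to Step 2.

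Define the *jitter* of an event $x$ under a policy $\sigma$ as $\sup_p\sigma_p(x)-\inf_p\sigma_p(x)$.

**Theorem 3** *Consider the problem of Section 3.1. Algorithm 3 decides whether a feasible cycle time exists. It is strongly polynomial and uses $O(n^5m+n^3m^2)$ arithmetic operations. If a feasible cycle time exists, the returned pattern $\mathcal P$ has the following properties.*

1. *The feasible cycle times are exactly the real numbers between*
$$\alpha_{\min}=\max_{c:\,H(c)>0}\frac{L(c)}{H(c)}\qquad\text{and}\qquad\alpha_{\max}=\min_{c:\,H(c)<0}\frac{L(c)}{H(c)},$$
*ends included. Here $c$ ranges over the elementary circuits of $G(\mathcal P)$, and an empty minimum is $+\infty$.*
2. *Every feasible $\alpha$ is achieved by the trigger policy that starts the root of $B+k$ at $\pi_B+\alpha k$, where $\pi$ solves (2) in $G(\mathcal P)$. The trees and their constants do not depend on $\alpha$.*
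3. *For every event in a complete translate, and hence for all but finitely many events, this policy has the least jitter among all valid policies.*

*Proof* The circuit in Step 3 is elementary and is not a loop. Its lift therefore consists of at least two disjoint blocks and contains at most one occurrence of each generic task. By Proposition 3, a successful call to Algorithm 2 returns a single block. So $\mathcal P$ remains a pattern, and its number of blocks decreases. There are at most $n$ rounds.

If Algorithm 2 fails, some finite set of occurrences has no valid policy. By Observation 1, neither does the whole instance. In case (c), Lemma 3 excludes every cycle time.

Suppose that case (a) is reached. Then no circuit of height zero has positive length, so the admissible interval is the one in statement 1. The maximum defining $\alpha_{\min}$ exists because of the non-reentrance loops. By Lemma 3, every feasible cycle time is admissible.

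Conversely, let $\alpha$ be admissible, and run the policy of statement 2. In an incomplete translate, simulate the occurrences of negative index with nominal processing times. The policy is causal by Observation 2. Constraints inside a translate hold because its tree is valid. Constraints between translates hold by (2) and (7). There are finitely many trees up to translation, so (4) holds. This proves statements 1 and 2.

By (B2) and (B3), an event $x$ of a complete translate has jitter at least $\mathrm{hi}(x)-\mathrm{lo}(x)$ under every valid policy. The trigger policy attains this value. This proves statement 3.

Each set given to Algorithm 2 has at most $n$ occurrences and at most $m$ constraints. Theorems 1 and 2 then give the operation count. It remains to bound the sizes of the numbers. Blocks are merged along circuits, so any two occurrences in a block of $\mathcal P$ are joined by a directed path of constraints inside that block. Translate each block so that its least iteration index is zero. Its indices are then at most $n\max|H|$. Finally, each block is built from the input data by at most $n$ insertions. Its constants are integer combinations of these data, with coefficients of absolute value $n^{O(n)}$. All numbers thus have polynomial size. □

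*Example 2* We return to Example 1. In the initial pattern, tasks 1 and 2 are joined by arcs of lengths $5$ and $-3$, both of height zero. This circuit is positive, so the two tasks are merged. Inserting task 1 above task 2 gives $a=0$ and $b=-1$, and hence $d=3$ and $w=2$. The windows of $s_2$ and $f_2$ are $[3,5]$ and $[7,9]$.

The non-reentrance constraint of task 2 now gives a loop of length $9-3=6$ and height $1$. The other circuit ratios are $5$, $2$ and $11/2$. Thus $\alpha_{\min}=6$, and an optimal policy is

$$t(s_1,k)=6k,\qquad t(s_2,k)=\min\{t(f_1,k)+1,\ 6k+5\},\qquad t(s_3,k)=6k+9.$$

We finally ask whether a policy can do better by giving up (4). Define the *worst-case cycle time* of an arbitrary valid policy as

$$\limsup_{k\to\infty}\ \frac1k\,\sup_p\,\max_i\ \sigma_p(s_{\langle i,k\rangle}).$$

**Corollary 1** *If a feasible cycle time exists, then $\alpha_{\min}$ is the least worst-case cycle time of all valid policies. If the uniform graph has no circuit of negative height, then a feasible cycle time exists whenever a valid policy exists.*

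*Proof* Apply (10) to a circuit of positive height that attains $\alpha_{\min}$, with $k$ fixed and $R$ tending to infinity. This gives the lower bound, and Theorem 3 shows that it is attained.

For the second claim, expand a circuit of $G(\mathcal P)$ by paths of constraints inside its blocks. The result is a closed walk of the uniform graph with the same height. Under the hypothesis, case (c) therefore cannot occur. Every other negative answer of Algorithm 3 excludes all valid policies. □

The second claim covers every instance whose heights are all nonnegative, with arbitrary deadlines inside an iteration. Its hypothesis cannot simply be dropped. A single uncertain task that must restart as soon as it finishes has a valid policy, but its rate depends on the scenario.

## 5 Complexity under a budget of uncertainty

The proofs above change the processing times of different blocks independently. A budget of uncertainty forbids this. We show that it also changes the complexity of the problem.

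Allow only the scenarios in which, for every $k$, at most $\Gamma$ occurrences $\langle i,k\rangle$ exceed their nominal time. Let $\alpha^\Gamma$ be the infimum of the feasible cycle times. Unlike in [1], the deviating tasks may change between iterations.

We reduce from periodic satisfiability. A *periodic formula* has finitely many variables $z$, each with a copy $z(\tau)$ for every $\tau\in\mathbb Z$. It has finitely many clauses, whose literals have the form $z(\tau+d)$ or $\neg z(\tau+d)$ with $d\ge0$. Each clause must hold for all $\tau$. Satisfiability is PSPACE-complete for offsets $d\in\{0,1\}$ (Orlin [15]) and EXPSPACE-hard for offsets given in binary (Marathe et al. [16]).

**Theorem 4** *Given an instance and a rational $\alpha_0$, deciding whether $\alpha^1<\alpha_0$ is EXPSPACE-hard for heights given in binary, and PSPACE-hard for heights given in unary. This holds for instances with precedence constraints only, in which arcs may have negative height but every circuit has positive height, and every interval is $[1,1]$ or $[1,2]$.*

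*Proof* For such instances, consider directed paths $P$ of occurrences. Let $p(P)$ be the total processing time of $P$, and let $H(P)$ be its last iteration index minus its first. Then $\alpha$ is feasible exactly when

$$\sup_{P,\,p}\ \big(p(P)-\alpha H(P)\big)<\infty. \tag{11}$$

Necessity follows from (4). For sufficiency, start $\langle i,k\rangle$ as soon as time $\alpha k$ is reached and all its predecessors have finished. This causal policy is well defined because circuits have positive height, and (11) bounds its delay.

*Construction.* Number the literal positions of all clauses $j=0,\dots,M-1$, and let $d_j$ be the offset at position $j$. Call a task *marked* if its interval is $[1,2]$. Each task $i$ receives an integer shift $o_i$, which is zero if the task is unmarked.

Place in series one gadget per variable and one per clause. A gadget consists of parallel chains of tasks between two unmarked junction tasks.

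- The gadget of a variable has one chain per truth value. For each position $j$ whose literal is falsified by that value, the chain contains a marked task of shift $j-Md_j$.
- The gadget of a clause has one chain per position $j$ of that clause. The chain contains one marked task, of shift $j$.

Pad with unmarked tasks so that all chains of a gadget have the same total maximal processing time. Give each arc $(i,i')$ the height $o_{i'}-o_i$. Add an arc of height $M$ from the last junction to the first, and add the non-reentrance loops.

A *tour* passes once through all gadgets and returns to the first junction. Without loops, it has height $M$ and a fixed maximal length $\Lambda$. Pad further so that $\Lambda\ge3M$, and set $\alpha_0=\Lambda/M$.

Consider consecutive tours without loops, indexed up to translation so that tour $\tau$ begins in iteration $M\tau$. Tour $\tau$ chooses the values $z(\tau)$ and one literal in copy $\tau$ of each clause. Iteration $M\tau+j$ can contain only two marked occurrences of this path. One comes from a clause gadget in tour $\tau$, and the other from a variable gadget in tour $\tau+d_j$. Both are present exactly when literal $j$ is chosen in tour $\tau$ and is false.

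*If the formula is satisfiable,* follow a satisfying assignment and choose true literals. All marked occurrences of the path lie in different iterations, so all of them can deviate. Then (11) fails for every $\alpha<\alpha_0$.

*If the formula is unsatisfiable,* compactness gives an integer $R$ such that any $R$ consecutive tours without loops contain two marked occurrences in the same iteration. One of the two must be nominal.

Cut an arbitrary path into groups of $R$ tours, charging each processing time to the outgoing arc. A group without loops contributes at most $-1$ to $p(P)-\alpha_0H(P)$. Each loop contributes at most $2-\alpha_0\le-1$. So a group with $h$ loops has height $RM+h$ and contributes at most

$$-\max(1,h)\ \le\ -\frac{RM+h}{RM+1}.$$

For $\alpha=\alpha_0-1/(RM+1)$, every group and every loop thus contributes at most zero to $p(P)-\alpha H(P)$. The incomplete pieces at the two ends contain a bounded number of other arcs. Hence (11) holds, and $\alpha^1<\alpha_0$.

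The reduction is polynomial, and the heights are polynomially bounded when $d\in\{0,1\}$. Both complexity classes are closed under complement, which completes the proof. □

## 6 Conclusions and perspectives

We considered cyclic scheduling with arbitrary time lags, processing times that vary independently in intervals, and a production rate fixed in advance. This problem has infinitely many decision stages, yet it reduces in strongly polynomial time to a deterministic problem on a contracted graph. An optimal controller needs at most one trigger per task. After an initial phase, it also minimizes all jitters at once, so there is no trade-off between cycle time and jitter in this model. With a budget of one deviation per iteration and binary heights, the problem becomes EXPSPACE-hard.

Two questions remain open here. The first is the complexity of deciding whether a valid policy exists when no cycle time is feasible. By Corollary 1, this concerns only instances with circuits of negative height. The second concerns resources. Once the disjunctions of a cyclic job shop are fixed, they become uniform constraints, and Algorithm 3 evaluates that choice exactly. We do not know how much is gained by letting the machine orders react to observations as well.
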